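\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Prophet Inequalities in $d$ Dimensions\\ under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prophet inequality in which each reward is an unknown linear function of an observed feature vector in $\R^d$ and is revealed only with noise. Existing guarantees require that the parameter can be estimated accurately. For non-identical distributions they also require a weaker benchmark, recall, or labeled samples. We determine the optimal competitive ratio without these conditions, in every dimension. For non-identical distributions it is exactly $1/(d+1)$, and one unlabeled sample per stage suffices. For i.i.d.\ features and long horizons it is an explicit constant $\kappa_d$ if the feature distribution can be sampled, and $d^{-d/(d-1)}$ if it is unknown. At $d=1$ these are the classical constants $1/2$, $0.745$ and $1/e$. The optimal policies never read a reward, and each is competitive for all norms on $\R^d$ at once. We also quantify what learning adds: if at most $r<d$ feature directions are poorly conditioned, the optimal i.i.d.\ ratio becomes $\kappa_{r+1}$.
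\end{abstract}

\section{Introduction}

In a prophet inequality, a gambler inspects independent nonnegative rewards one at a time and may keep only the reward at which it stops. Its expected payoff is compared with the expected maximum. Three sharp constants organize the subject. The best competitive ratio is $1/2$ for non-identical distributions \citep{ks78,sc84}, about $0.745$ for a known i.i.d.\ distribution \citep{hk82,kertz86,cfhov17}, and $1/e$ for an unknown one \citep{cdfs19}.

All three results assume that the gambler knows the worth of the item in front of it. \citet{kp26} proposed a model in which it does not. The gambler sees a feature vector $x_i\in\R^d$ and a noisy measurement of the reward $x_i^\top\theta$. It can sample features, but it does not know $\theta$. Their policies estimate $\theta$ and apply a threshold to lower confidence bounds. With i.i.d.\ features this gives the ratio $1-1/e$, provided that the features are bounded, their second-moment matrix is well conditioned, and the prophet's value exceeds the estimation error by a diverging factor. For non-identical distributions they prove that no policy beats $\min\{1/2,1/d\}$. Their positive results in that case remove the first stages from the benchmark, allow recall, or use labeled offline samples.

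This leaves the basic question about the model open. \emph{What fraction of the true prophet can be guaranteed when $\theta$ cannot be learned in time?} The situation arises naturally in a stopping problem. The valuable items may come first, or they may lie in directions that appear only a few times in the whole sequence. We answer the question exactly in each of the three classical settings (Table~\ref{tab}).

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\hline
Features & Information given to the policy & Optimal ratio & $d=1$ & $d=2$\\
\hline
Non-identical & one unlabeled sample per stage & $1/(d+1)$ & $1/2$ & $1/3$\\
i.i.d. & unlabeled samples & $\kappa_d$ & $0.745$ & $0.496$\\
i.i.d. & none & $d^{-d/(d-1)}$ & $1/e$ & $1/4$\\
\hline
\end{tabular}
\caption{Optimal ratios in the noisy linear model. The first row is exact for every horizon $n>d$. The other two are lower bounds for every $n$ and are tight as $n\to\infty$. In the first two rows, full knowledge of the feature distributions does not improve the ratio.}
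\label{tab}
\end{table}

\paragraph{Stopping without estimating.}
A gambler who does not know $\theta$ cannot rank the items, so it has no quantity to compare with a threshold. We use geometry in place of a ranking. Among finitely many vectors in $\R^d$, the $d$ that span the largest volume are together worth at least the best single vector, whatever $\theta$ is. Membership in this set plays the role that being the maximum plays in one dimension. Removing such sets repeatedly gives a substitute for quantiles. The same property holds for every norm, which yields the following vector form of the Krengel--Sucheston inequality. For independent random vectors $x_1,\dots,x_n$ in $\R^d$, there is a single randomized stopping time $\tau$ such that
\[
\E\|x_\tau\|\;\ge\;\frac1{d+1}\,\E\Big[\max_{i\le n}\|x_i\|\Big]\qquad\text{for every seminorm }\|\cdot\|\text{ on }\R^d ,
\]
and the constant cannot be improved.

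\paragraph{Summary of Contributions.}
\begin{itemize}
\item \textbf{Exact i.i.d.\ ratios.} With sampling access, the optimal asymptotic ratio is the constant $\kappa_d$ of \eqref{eq:kappa} (Corollary~\ref{cor:iid}). With no information on the feature distribution, it is $d^{-d/(d-1)}$ (Theorem~\ref{thm:nosample}). Neither policy needs a bound on the noise, the norms or the eigenvalues.
\item \textbf{The value of learning.} If all but $r$ eigenvalues of the second-moment matrix, and the prophet's value, stay bounded away from zero, then the best constant is $\kappa_{r+1}$ (Theorems~\ref{thm:learn} and~\ref{thm:iidhard}). In particular, one poorly conditioned direction already rules out $1-1/e$ for every policy.
\item \textbf{Exact non-identical ratio.} Against the full prophet, with no recall and no labeled samples, the optimal ratio is $1/(d+1)$. One unlabeled sample per stage attains it (Theorem~\ref{thm:noniid}). Known distributions and noiseless rewards do no better (Proposition~\ref{prop:noniidhard}).
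\end{itemize}

\section{Related Work}

\paragraph{Prophet Inequalities with Noise or Unknown Objectives.}
The closest work is \citet{kp26}, whose model we adopt. \citet{ags98} allow noise but compare with a prophet who also sees only noisy data. \citet{kgp26} learn a parametric reward distribution online from exact observations. \citet{bjm26} seek one stopping rule for all increasing utilities of an observed scalar, so their objectives agree on the ranking of the items. Our objectives need not agree on it.

\paragraph{Related Scalar Problems.}
Our i.i.d.\ constants have relatives in other problems. The integral in \eqref{eq:kappa} is that of \citet{kertz86}. \citet{bcdv24} use it to determine how many draws a gambler needs to approximate a prophet with $n$ draws, and our hard instance is built on a scalar distribution of their type. The number $d^{-1/(d-1)}$ appears in best-choice problems with $d$ given criteria or groups \citep{gnedin81,ccdn21}. Our sample-free policy recomputes an offline solution on each prefix, as in \citet{krtv13}, and its analysis leads to the same integral as the forbidden-set method of \citet{stv21}. In all these problems the criteria are known. Here the unknown objective ranges over a continuum, and we show that only the dimension matters.

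\paragraph{Prophet Inequalities from One Sample.}
\citet{rww20} obtain $1/2$ from one exact reward sample per stage. With known distributions, an offline rule of expected size $d$ can be run online at a loss of $d+1$ by the standard contention resolution argument \citep{alaei14,ann26}. Recent work carries out such conversions from a single sample, for contention resolution \citep{dln26}, matroids \citep{abhm26}, and matchings and XOS auctions \citep{xos27}. Algorithm~\ref{alg:swap} belongs to this family. Like the algorithm of \citet{abhm26}, it stores a profile and randomly overwrites samples with arrivals. We give a short direct analysis of the version we need, which uses no exchange property of the offline rule.

\section{Problem Statement}

Feature vectors $x_i\sim\mathcal D_{x,i}$, $i\in[n]$, are drawn independently in $\R^d$. The rewards $X_i=x_i^\top\theta$ are almost surely nonnegative, and $\theta$ is unknown. At stage $i$ the gambler sees $x_i$ and $y_i=X_i+\eta_i$, and either stops or discards the item for good. The $\eta_i$ are i.i.d., centered, $\sigma$-sub-Gaussian and independent of the features. We write $\tau\in[n+1]$ for the stopping time and set $x_{n+1}=0$.

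A policy may be randomized and may depend on $n$, $d$ and $\sigma$. It is \emph{$\alpha$-competitive} on an instance if
\[
\E[X_\tau]\ge\alpha\,\OPT,\qquad \OPT:=\E\Big[\max_{i\in[n]}X_i\Big].
\]
The \emph{optimal ratio} of a class of instances is the supremum of the $\alpha$ that a policy can guarantee on the whole class. Samples are always unlabeled feature vectors. An instance is \emph{normalized} if $\|\theta\|_2\le1$ and $\|x_i\|_2\le1$. All our impossibility results hold for normalized instances, so they respect the norm assumptions of \citet{kp26}.

\paragraph{Universal guarantees.}
Let $\mathcal F_d$ be the set of Borel functions $f:\R^d\to[0,\infty)$ such that
\[
f(0)=0,\qquad f(x+x')\le f(x)+f(x'),\qquad f(cx)\le f(x)\ \text{ for }|c|\le1 .
\]
It contains every seminorm, and every concave nondecreasing function of a seminorm that vanishes at zero. A policy is \emph{universally $\alpha$-competitive} if it ignores the $y_i$ and satisfies
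\[
\E[f(x_\tau)]\ge\alpha\,\E\Big[\max_{i\in[n]}f(x_i)\Big]\qquad\text{for all }f\in\mathcal F_d .
\]
Taking $f(x)=|x^\top\theta|$ shows that such a policy is $\alpha$-competitive for every admissible $\theta$ and any noise.

\paragraph{Spanners and layers.}
Let $u=(u_1,\dots,u_N)$ be a list of vectors in $\R^d$. Among the index sets that give a basis of their span, take the lexicographically first one with maximum Gram determinant. Add the smallest remaining indices until it has $\min\{d,N\}$ elements. We call the result the \emph{spanner} $B(u)$. If $N=dK$, the \emph{layers} $B_1,\dots,B_K$ are defined by letting $B_j$ be the spanner of the entries outside $B_1\cup\dots\cup B_{j-1}$.

Part (a) below is the classical property of Auerbach bases, or barycentric spanners \citep{ak08}. Part (b) extends it to sums of order statistics (see Appendix~\ref{app:spanner} for the proof).

\begin{lemma}\label{lem:spanner}
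Let $f\in\mathcal F_d$.
\begin{enumerate}
\item[(a)] $\sum_{i\in B(u)}f(u_i)\ge\max_{i\in[N]}f(u_i)$.
\item[(b)] If $N=dK$ and $k\le K$, then $\sum_{i\in B_1\cup\dots\cup B_k}f(u_i)$ is at least the sum of the $k$ largest among $f(u_1),\dots,f(u_N)$.
\end{enumerate}
\end{lemma}

\section{The i.i.d. Setting}

Throughout this section $\mathcal D_{x,i}=\mathcal D_x$ for all $i$. Let $H(s)=s(1-\ln s)$ on $[0,1]$, with $H(0)=0$. Define $c_d>0$ and $\kappa_d$ by
\begin{equation}\label{eq:kappa}
\int_0^1\frac{\dd s}{c_d+H(s)}=d,\qquad \kappa_d=\frac1{d\,(1+c_d)} .
\end{equation}
As a function of $c_d$, the integral decreases continuously from $\infty$ to $0$, so the root exists and is unique. The value $\kappa_1\approx0.745$ is the Hill--Kertz constant, and $\kappa_2\approx0.496$. In general $\kappa_d$ is doubly exponentially close to $1/d$, because $c_d\le\exp(1-e^{d-1})$ (Appendix~\ref{app:layer}).

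\subsection{Layer Thresholding}

\subsubsection{Strategy}

\paragraph{Schedule.}
For $t\in[0,1]$ and $i\in[n]$, define $s(t)\in[0,1]$, $Q(t)$ and $p_i$ by
\begin{equation}\label{eq:schedule}
\int_{s(t)}^1\frac{\dd s}{c_d+H(s)}=d\cdot t,\qquad
Q(t)=\frac{c_d+H(s(t))}{1+c_d},\qquad
p_i=1-\frac{Q(i/n)}{Q((i-1)/n)} .
\end{equation}
We aim to stop with probability $p_i$ on reaching stage $i$. Thus $Q(i/n)$ is the target probability of continuing past that stage.

\paragraph{Decision by layer.}
Algorithm~\ref{alg:layer} hides the current vector among fresh samples and splits the list into $K$ layers. It stops if the current vector falls in one of the first $\lfloor Kp_i\rfloor$ layers. For $d=1$ this is a test on the empirical quantile of $|x_i|$.

\begin{algorithm}[t]
\caption{Layer Thresholding}\label{alg:layer}
\KwIn{Accuracy $\delta\in(0,1/2]$; sampling access to $\mathcal D_x$}
\KwOut{Stopping time $\tau$}
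$K\leftarrow3n^2\lceil\delta^{-2}\rceil$\;
\For{$i=1,\dots,n$}{
Draw $dK-1$ fresh samples and insert $x_i$ at a uniformly random position\;
\If{this position lies in one of the first $k_i=\lfloor Kp_i\rfloor$ layers}{Stop with $\tau\leftarrow i$\;}
}
\end{algorithm}

\subsubsection{Theoretical Analysis}

The guarantee holds at every horizon (see Appendix~\ref{app:layer} for the proof).

\begin{theorem}\label{thm:layer}
For all $n,d\ge1$ and every distribution $\mathcal D_x$ on $\R^d$, Algorithm~\ref{alg:layer} is universally $(1-\delta)\kappa_d$-competitive.
\end{theorem}

\citet[Proposition 4.1]{kp26} show that noise can drive the ratio to zero when the gambler sees only the $y_i$. By Theorem~\ref{thm:layer}, this collapse cannot occur in fixed dimension once the features are observed, however small $\OPT$ is.

\subsection{Explore-then-Project}

We next ask how much the noisy rewards can add. Let $\Sigma=\E[x_1x_1^\top]$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. The bounds of \citet{kp26} depend on $1/\lambda_1$. We allow the $r$ smallest eigenvalues to be arbitrary, where $0\le r\le d-1$. In this subsection the policy knows $\mathcal D_x$, and hence $\Sigma$.

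\paragraph{Exploration.}
Reject the first $\ell$ items and estimate the well-conditioned part of $\theta$ by
\[
\hat\theta=\sum_{j>r}\frac{v_jv_j^\top}{\lambda_j}\cdot\frac1\ell\sum_{t=1}^{\ell}y_tx_t .
\]

\paragraph{Decision in dimension $r+1$.}
Let $\varphi(x)=(v_1^\top x,\dots,v_r^\top x,\hat\theta^\top x)\in\R^{r+1}$. This map merges all the learned directions into one coordinate. Run Algorithm~\ref{alg:layer} on $\varphi(x_{\ell+1}),\dots,\varphi(x_n)$, with horizon $n-\ell$ and dimension $r+1$.

\medskip
The next two theorems give the guarantee and a matching bound (see Appendices~\ref{app:learn} and~\ref{app:iidhard} for the proofs).

\begin{theorem}\label{thm:learn}
Suppose that $\|x_i\|_2^2\le L$, $\|\theta\|_2^2\le S$ and $\lambda_{r+1}>0$. For $1\le\ell<n$, Explore-then-Project satisfies
\[
\E[X_\tau]\ge(1-\delta)\Big(1-\frac\ell n\Big)\kappa_{r+1}\,\OPT-2\sqrt{\frac{Ld\,(LS+\sigma^2)}{\lambda_{r+1}\,\ell}} .
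\]
\end{theorem}

\begin{theorem}\label{thm:iidhard}
Fix $0\le r\le d-1$, $\epsilon>0$, and Gaussian noise of any variance $\sigma^2>0$. There are $\lambda,\mu>0$ such that the following holds for all large $n$. For every policy, even one that knows $\mathcal D_x$, there is a normalized i.i.d.\ instance with $\lambda_{r+1}\ge\lambda$ and $\OPT\ge\mu$ on which $\E[X_\tau]\le(\kappa_{r+1}+\epsilon)\OPT$.
\end{theorem}

Theorem~\ref{thm:layer} and the case $r=d-1$ of Theorem~\ref{thm:iidhard} give part (a) below. For part (b), use Theorem~\ref{thm:iidhard} together with Theorem~\ref{thm:learn} for $\ell=\lceil n^{2/3}\rceil$ and $\delta=1/n$.

\begin{corollary}\label{cor:iid}
Fix $d\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] With sampling access to $\mathcal D_x$, or with full knowledge of it, the optimal i.i.d.\ ratio is at least $\kappa_d$ for every $n$ and converges to $\kappa_d$ as $n\to\infty$.
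\item[(b)] With $\mathcal D_x$ known, $\kappa_{r+1}$ is the largest constant that is asymptotically achievable, for all fixed $\lambda,\mu>0$, on the normalized instances with $\lambda_{r+1}\ge\lambda$ and $\OPT\ge\mu$.
\end{enumerate}
\end{corollary}

In the worst case, therefore, the effect of learning is to lower the dimension from $d$ to $r+1$. For $r=0$ the ratio is $0.745$. One poorly conditioned direction brings it below $1/2$, and two bring it below $1/3$.

\subsection{Unknown Feature Distribution}

Suppose now that the gambler has no samples and no information on $\mathcal D_x$. Put
\[
a_d=d^{-1/(d-1)},\qquad \beta_d=a_d/d=d^{-d/(d-1)}\quad(d\ge2),\qquad a_1=\beta_1=1/e .
\]

\paragraph{Decision by prefix spanners.}
Draw $n$ independent uniform points in $[0,1]$ and sort them as $t_1<\dots<t_n$. At stage $i$, shuffle $x_1,\dots,x_i$ with fresh randomness, and \emph{flag} the stage if the current item belongs to the spanner of the shuffled list. Stop at the first flagged stage with $t_i>a_d$. This rule is asymptotically optimal (see Appendix~\ref{app:nosample} for the proof).

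\begin{theorem}\label{thm:nosample}
For all $n,d\ge1$ and every $\mathcal D_x$, the prefix-spanner policy is universally $\beta_d$-competitive. Conversely, fix Gaussian noise of variance $\sigma^2>0$. If a policy with no information on $\mathcal D_x$ is $\alpha$-competitive on all normalized i.i.d.\ instances, then
\[
\alpha\le\beta_d+\frac{2+2d\ln(n+1)}{n}.
\]
\end{theorem}

\section{Non-Identical Distributions}

We now let the distributions $\mathcal D_{x,i}$ be arbitrary. The gambler receives one independent sample $z_i\sim\mathcal D_{x,i}$ for each $i$, and no other information about them. It cannot afford an exploration phase, since the first item may carry all the value.

\subsection{Spanner Swapping}

\paragraph{Decision.}
Algorithm~\ref{alg:swap} stores a list $u=(u_1,\dots,u_n)$, initially the samples. The item $x_i$ is a candidate if it enters the spanner when substituted for $u_i$. A candidate is accepted with probability $1/R_i(u)$, where
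\begin{equation}\label{eq:R}
R_i(u)=d+1-\big|B(u)\cap[i-1]\big|\in\{1,\dots,d+1\}.
\end{equation}
One can view the stopping probability as divided into $d+1$ equal shares. Then $R_i(u)$ counts the shares not assigned to earlier members of the spanner.

\paragraph{Update.}
Changing one vector can change the whole spanner. The event of reaching stage $i$ may therefore be strongly correlated with the event that $x_i$ is a candidate. To control this, a rejected item replaces its sample according to the rule of \citet{barker65}, with weights $R_{i+1}$. On the event $\{\tau\ge i\}$, the stored list then has density exactly $R_i/(d+1)$ with respect to the product distribution. This density cancels the factor $1/R_i$ in the acceptance probability.

\begin{algorithm}[t]
\caption{Spanner Swapping}\label{alg:swap}
\KwIn{One unlabeled sample $z_i\sim\mathcal D_{x,i}$ for each $i\in[n]$}
\KwOut{Stopping time $\tau$}
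$u\leftarrow(z_1,\dots,z_n)$\;
\For{$i=1,\dots,n$}{
Observe $x_i$, and let $u'$ be $u$ with its $i$th entry replaced by $x_i$\;
\If{$i\in B(u')$}{With probability $1/R_i(u)$, stop with $\tau\leftarrow i$\;}
With probability $R_{i+1}(u')/\big(R_{i+1}(u)+R_{i+1}(u')\big)$, set $u\leftarrow u'$\;
}
\end{algorithm}

\subsection{Theoretical Analysis}

The cancellation gives the following guarantee (see Appendix~\ref{app:noniid} for the proof).

\begin{theorem}\label{thm:noniid}
For all $n,d\ge1$ and all distributions $\mathcal D_{x,1},\dots,\mathcal D_{x,n}$ on $\R^d$, Algorithm~\ref{alg:swap} is universally $\frac1{d+1}$-competitive.
\end{theorem}

For the converse, we chain together the two instances that \citet[Proposition 5.2]{kp26} use for their bounds $1/d$ and $1/2$ (see Appendix~\ref{app:noniidhard} for the proof).

\begin{proposition}\label{prop:noniidhard}
Let $n\ge d+1$ and $\epsilon>0$, and fix any noise distribution, possibly zero. For every policy, even one that knows the feature distributions, there is a normalized instance on which $\E[X_\tau]\le(\frac1{d+1}+\epsilon)\OPT$. The instance can be chosen so that $\OPT$ and all eigenvalues of all the matrices $\E[x_ix_i^\top]$ exceed a positive constant depending only on $d$ and $\epsilon$.
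\end{proposition}

For $n\le d$, stopping at a uniformly random stage gives $1/n$. For $2\le n\le d$, the construction in dimension $n-1$ shows that this is optimal. Hence the ratio is determined for all parameters.

\begin{corollary}
For all $n,d\ge1$ and $\sigma\ge0$, the optimal ratio for non-identical distributions is $1/\min\{n,d+1\}$. This holds both with one unlabeled sample per stage and with known feature distributions.
\end{corollary}

\begin{remark}
For fixed $d$, spanners can be found in polynomial time by enumeration. For large $d$ one can use the $C$-approximate barycentric spanners of \citet{ak08}. These are computable in polynomial time for any fixed $C>1$, and they express every entry with coefficients in $[-C,C]$. For seminorms, Lemma~\ref{lem:spanner} and all our guarantees then lose only the factor $C$.
\end{remark}

\section{Conclusion}

The constants $1/2$, $0.745$ and $1/e$ become $1/(d+1)$, $\kappa_d$ and $d^{-d/(d-1)}$ when the reward is an unknown linear function of $d$ features observed with noise. These ratios can be guaranteed without reading any reward. In the i.i.d.\ setting, learning improves the worst-case ratio by merging the well-conditioned directions into one. Our i.i.d.\ impossibility results use $\sigma>0$, and we leave open the exact i.i.d.\ ratio with known feature distribution and noiseless rewards.

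\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:spanner}}\label{app:spanner}

(a) The claim is trivial if all entries vanish. Otherwise let $B^0\subseteq B(u)$ index the basis of maximum Gram determinant, and write $u_j=\sum_{i\in B^0}\gamma_iu_i$. Replacing $u_i$ by $u_j$ in this basis multiplies the Gram determinant by $\gamma_i^2$. Hence $|\gamma_i|\le1$, and
\[
f(u_j)\le\sum_{i\in B^0}f(\gamma_iu_i)\le\sum_{i\in B(u)}f(u_i).
\]

(b) Let $t$ be the largest value of $f$ outside the first $k$ layers, with $t=0$ if $k=K$. For each $j\le k$,
\[
\sum_{i\in B_j}f(u_i)\ge t+\sum_{i\in B_j}\big(f(u_i)-t\big)_+ .
\]
If no value in $B_j$ exceeds $t$, this follows from (a). If some value does, that value alone exceeds its term in the right-hand sum by $t$. Values outside the first $k$ layers are at most $t$, so summing over $j\le k$ gives the lower bound $kt+\sum_{i\in[N]}(f(u_i)-t)_+$. This is at least the sum of any $k$ of the values. \qed

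\subsection{Proof of Theorem~\ref{thm:layer}}\label{app:layer}

The function $s(t)$ decreases from $1$ to $0$. Put $q(t)=-\ln s(t)$ and $Q_i=Q(i/n)$. Since $H'(s)=-\ln s$, differentiating \eqref{eq:schedule} gives
\begin{equation}\label{eq:ode}
s'=-d\,(c_d+H(s))=-Q/\kappa_d,\qquad Q'=-d\,q\,Q,\qquad Q(0)=1 .
\end{equation}

\begin{lemma}\label{lem:schedule}
For every $\pi\in[0,1]$, $\ \sum_{i=1}^nQ_{i-1}\min\{p_i/d,\pi\}\ge\kappa_d\big(1-(1-\pi)^n\big)$.
\end{lemma}

\begin{proof}
By continuity we may assume $\pi<1$. Let $h=-n\ln(1-\pi)$, $\bar q=\min\{q,h\}$ and $I_i=[(i-1)/n,i/n]$. By \eqref{eq:ode},
\[
\int_{I_i}Q\bar q\le\int_{I_i}Qq=\frac{Q_{i-1}-Q_i}{d}=\frac{Q_{i-1}p_i}{d}.
\]
Also $Q'\le-\bar qQ$, so $Q(t)\le Q_{i-1}\exp(-\int_{(i-1)/n}^t\bar q)$ on $I_i$. Therefore
\[
\int_{I_i}Q\bar q\le Q_{i-1}\big(1-e^{-\int_{I_i}\bar q}\big)\le Q_{i-1}\big(1-e^{-h/n}\big)=Q_{i-1}\pi .
\]
The sum in the lemma is thus at least
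\[
\int_0^1Q\bar q\dd t=\kappa_d\int_0^1\min\{-\ln s,h\}\dd s=\kappa_d(1-e^{-h}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:binomial}
For integers $1\le k\le N$ and $\pi\in[0,1]$, $\ \E\min\{k,\Bin(N,\pi)\}\ge\big(1-\frac1{2\sqrt k}\big)\min\{k,N\pi\}$.
\end{lemma}

\begin{proof}
The left side vanishes at $\pi=0$ and has derivative $N\,\Prob(\Bin(N-1,\pi)<k)$. It is therefore nondecreasing and concave, and it suffices to check $\pi=k/N$. There it equals $k-\frac12\E|\Bin(N,\pi)-k|\ge k-\frac12\sqrt k$.
\end{proof}

We first bound the rounding error. We have $q(0)=0$ and $q'=d(c_d+H(s))/s\ge1$, so $q(t)\ge t$. By \eqref{eq:ode}, $p_i\ge1-e^{-1/(2n^2)}\ge1/(3n^2)$. Hence $k_i\ge\delta^{-2}$ and $k_i\ge(1-\delta^2)Kp_i$.

Let $N=dK$, and let $\mathcal E_i$ be the event that the test at stage $i$ succeeds, defined whether or not that stage is reached. The pairs $(x_i,\one(\mathcal E_i))$ are independent across stages. The list at stage $i$ consists of $N$ i.i.d.\ vectors, and the position of $x_i$ is uniform and independent of the list. Thus $\Prob(\mathcal E_i)=k_i/K\le p_i$, which gives $\Prob(\tau\ge i)\ge Q_{i-1}$.

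Fix $f\in\mathcal F_d$ and let $\pi(v)=\Prob(f(x_1)>v)$. The sum of the $k$ largest values in a list $u$ equals $\int_0^\infty\min\{k,\#\{j:f(u_j)>v\}\}\dd v$. Lemmas~\ref{lem:spanner}(b) and~\ref{lem:binomial} therefore give
\begin{align*}
\E[f(x_i)\one(\mathcal E_i)]
&\ge\frac1N\int_0^\infty\E\min\{k_i,\Bin(N,\pi(v))\}\dd v\\
&\ge\Big(1-\frac\delta2\Big)(1-\delta^2)\int_0^\infty\min\{p_i/d,\pi(v)\}\dd v .
\end{align*}
The prefactor is at least $1-\delta$ because $\delta\le1/2$. By Lemma~\ref{lem:schedule},
\[
\E[f(x_\tau)]=\sum_{i=1}^n\Prob(\tau\ge i)\,\E[f(x_i)\one(\mathcal E_i)]
\ge(1-\delta)\kappa_d\int_0^\infty\big(1-(1-\pi(v))^n\big)\dd v .
\]
The last integral is $\E[\max_if(x_i)]$. \qed

\paragraph{The size of $c_d$.}
Equation \eqref{eq:kappa} gives $d\le1/c_d$, so $b=\ln(1/c_d)\ge0$. Substituting $s=e^{-w}$ and splitting the integral at $b$ gives
\[
d=\int_0^\infty\frac{\dd w}{c_de^w+1+w}\le\ln(1+b)+1 .
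\]
Hence $c_d\le\exp(1-e^{d-1})$.

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $\theta_+=\sum_{j>r}v_jv_j^\top\theta$. Since $\E[y_tx_t]=\Sigma\theta$, we have $\E\hat\theta=\theta_+$. Since $\E[y_t^2\mid x_t]\le LS+\sigma^2$,
\[
\E\|\hat\theta-\theta_+\|_2^2\le\frac1\ell\sum_{j>r}\frac{\E[y_1^2(v_j^\top x_1)^2]}{\lambda_j^2}\le\frac{d\,(LS+\sigma^2)}{\lambda_{r+1}\,\ell}.
\]
Put $\Delta=\sqrt L\,\|\hat\theta-\theta_+\|_2$, and consider the seminorm $f(w)=|w_{r+1}+\sum_{j\le r}(v_j^\top\theta)w_j|$ on $\R^{r+1}$. We have $f(\varphi(x_i))=|X_i+(\hat\theta-\theta_+)^\top x_i|$. As $X_i\ge0$, this differs from $X_i$ by at most $\Delta$.

Given the exploration data, the vectors $\varphi(x_i)$ with $i>\ell$ are i.i.d. Applying Theorem~\ref{thm:layer} conditionally gives
\[
\E[X_\tau]\ge(1-\delta)\kappa_{r+1}\,\E\Big[\max_{i>\ell}X_i\Big]-2\,\E\Delta .
\]
By exchangeability, $\E[\max_{i>\ell}X_i]\ge(1-\ell/n)\OPT$. The bound $\E\Delta\le(\E\Delta^2)^{1/2}$ completes the proof. \qed

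\subsection{Proof of Theorem~\ref{thm:iidhard}}\label{app:iidhard}

Write $m=r+1$, $c=c_m$ and $g=1/(1+c)$. We first construct a scalar distribution in the manner of \citet{kertz86} and \citet{bcdv24}. We then spread it over $m$ coordinates, so that the gambler cannot tell which coordinate is rewarded.

\paragraph{The scalar distribution.}
Let $\chi(s)=\int_0^s(c+H(w))^{-2}\dd w$ and $\rho=\chi(1)$. Define $\Lambda_0(\chi(s))=-\ln s$ for $s\in(0,1]$, and $\Lambda_0=0$ on $[\rho,\infty)$. For a constant $M\ge\max\{1,\rho\}$, put $\Lambda(v)=\Lambda_0(v)+\frac gM\one\{v<M\}$. Let $V_1,\dots,V_n\in[0,M]$ be i.i.d.\ with
\[
\Prob(V_i>v)=\min\{1,m\Lambda(v)/n\}\qquad(v>0).
\]
Let $J_i$ be independent and uniform on $[m]$, and put $W_{ik}=V_i\one\{J_i=k\}$. Denote by $A_j$ the optimal stopping value for $j$ exactly observed draws of $V_1$. Let $P_n=\E[\max_iW_{ik}]$, which does not depend on $k$.

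\begin{lemma}\label{lem:scalar}
For each $M$ we have $\limsup_nA_n\le\rho$. Moreover $P_n$ converges, and $\liminf_{M\to\infty}\lim_nP_n\ge(1+c)\rho$.
\end{lemma}

\begin{proof}
Let $G(a)=g+\int_a^\infty\Lambda_0$. Since $H'(w)=-\ln w$,
\[
G(\chi(s))=g+\int_s^1\frac{H'(w)}{(c+H(w))^2}\dd w=\frac1{c+H(s)} .
\]
Thus $G$ is nonincreasing and uniformly continuous on $[0,\infty)$, with values in $[g,1/c]$. The strictly increasing function $\Psi(a)=\int_0^a\dd v/G(v)$ satisfies $\Psi(\rho)=\int_0^1\dd s/(c+H(s))=m$.

Backward induction gives $A_0=0$ and
\[
A_{j+1}-A_j=\E(V_1-A_j)_+\le\frac mnG(A_j)\le\frac m{cn}.
\]
Consequently $\Psi(A_{j+1})-\Psi(A_j)\le\frac mn\,G(A_j)/G(A_{j+1})\le\frac mn(1+o(1))$, uniformly in $j$. Hence $\Psi(A_n)\le m+o(1)$, which proves the first claim.

By bounded convergence,
\[
\lim_nP_n=\int_0^M\big(1-e^{-\Lambda(v)}\big)\dd v\ge\int_0^1\frac{1-s}{(c+H(s))^2}\dd s+(M-\rho)\big(1-e^{-g/M}\big).
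\]
The last term tends to $g$ as $M\to\infty$. The derivative of $s/(c+H(s))$ is $(c+s)/(c+H(s))^2$, so $g=\int_0^1(c+s)(c+H(s))^{-2}\dd s$. The right side therefore tends to $(1+c)\rho$.
\end{proof}

\paragraph{The vector instance.}
Let $J_i'$ be independent and uniform on $\{m,\dots,d\}$. For constants $\zeta,\gamma\in(0,1/2]$, define
\[
x_i=\frac{V_ie_{J_i}+\zeta e_{J_i'}}{2M},\qquad
\theta^{(m)}=\gamma\zeta e_m,\qquad
\theta^{(k)}=\theta^{(m)}+\gamma e_k\quad(k<m).
\]
These $m$ instances are normalized, have nonnegative rewards, and share one feature distribution. Under $\theta^{(k)}$, the reward $X_i$ is a fixed positive multiple of a quantity in $[W_{ik},W_{ik}+2M\zeta]$. The multiple is $\gamma/(2M)$ for $k<m$ and $\gamma\zeta/(2M)$ for $k=m$. Hence $\OPT\ge\gamma\zeta P_n/(2M)$, which exceeds some constant $\mu>0$ for large $n$.

We have $n\E V_1\le mG(0)=m/c$, so $\E V_1^2\to0$. Therefore $\Sigma$ converges to $\frac{\zeta^2}{4M^2(d-r)}\sum_{j\ge m}e_je_j^\top$, and $\lambda_{r+1}\ge\lambda:=\zeta^2/(8M^2d)$ for large $n$.

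Let $\Prob_k$ be the law of $(x_i,y_i)_{i\le n}$ under $\theta^{(k)}$, jointly with $(V_i,J_i,J_i')_{i\le n}$ and the policy's randomness. For $k<m$,
\[
\mathrm{KL}(\Prob_k\,\|\,\Prob_m)=\frac{n\gamma^2\,\E W_{1k}^2}{8M^2\sigma^2}\le\frac{\gamma^2}{8Mc\,\sigma^2}.
\]
By Pinsker's inequality we can choose $\gamma$, independently of $n$, so that each $\Prob_k$ is within total variation distance $\zeta$ of $\Prob_m$.

Suppose a policy is $\alpha$-competitive on all $m$ instances. With $V_{n+1}=W_{n+1,k}=0$, for every $k\in[m]$,
\[
\alpha P_n\le\E_k[W_{\tau k}]+2M\zeta\le\E_m[W_{\tau k}]+3M\zeta .
\]
Each $V_i$ is independent of the history before stage $i$, so $\sum_k\E_m[W_{\tau k}]=\E_m[V_\tau]\le A_n$. It follows that
\[
\alpha\le\frac{A_n}{mP_n}+\frac{3M\zeta}{P_n}.
\]
Choose $M$ large, then $\zeta$ small, then $\gamma$ as above. By Lemma~\ref{lem:scalar}, the right side is at most $\frac1{m(1+c)}+\epsilon=\kappa_m+\epsilon$ for all large $n$. \qed

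\subsection{Proof of Theorem~\ref{thm:nosample}}\label{app:nosample}

Write $a=a_d$. Direct integration gives $\int_a^1(a/t)^d\dd t=\beta_d$.

\paragraph{The guarantee.}
Fix $f\in\mathcal F_d$ and let $F_i=\E[\max_{j\le i}f(x_j)]$. Let $I_i$ indicate that stage $i$ is flagged. Exchangeability and Lemma~\ref{lem:spanner}(a) give
\[
\E[f(x_i)I_i]\ge F_i/i\ge F_n/n .
\]
Let $\nu=\#\{j:t_j\le a\}$. We claim that, for $i>\nu$,
\begin{equation}\label{eq:flags}
\E\big[f(x_i)\one\{\tau=i\}\,\big|\,t_1,\dots,t_n\big]=\E[f(x_i)I_i]\prod_{j=\nu+1}^{i-1}\Big(1-\frac dj\Big)_+ .
\end{equation}
Given the features, the flags are independent. The conditional mean of $I_j$ is a function $h_j(x_1,\dots,x_j)$ that is symmetric in its first $j-1$ arguments. Its average over all permutations of its $j$ arguments is $\min\{d,j\}/j$. The left side of \eqref{eq:flags} is the expectation of $f(x_i)h_i\prod_{j=\nu+1}^{i-1}(1-h_j)$. For the smallest index $j$ in this product, every other factor is symmetric in $x_1,\dots,x_j$. Averaging over permutations of these vectors replaces $1-h_j$ by $(1-d/j)_+$. Repeating this step proves \eqref{eq:flags}.

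Let $b=\min\{d,i-1\}$. The product in \eqref{eq:flags} equals $\binom\nu b/\binom{i-1}b$. Given $t_i=t>a$, we have $\nu\sim\Bin(i-1,a/t)$, so the product has mean $(a/t)^b\ge(a/t)^d$. The densities of $t_1,\dots,t_n$ sum to $n$. Therefore
\[
\E[f(x_\tau)]\ge\frac{F_n}n\cdot n\int_a^1(a/t)^d\dd t=\beta_dF_n .
\]

\paragraph{The converse: removing the rewards.}
Let a policy be $\alpha$-competitive as in the statement, with $\alpha>0$. Let $\tau$ be its stopping time when the $y_i$ are replaced by independent $\mathcal N(0,\sigma^2)$ variables. Fix a feature distribution on the nonnegative part of the unit ball, and take $\theta=\gamma e_k$. The divergence between the true and the simulated observations is at most $n\gamma^2/(2\sigma^2)$. Dividing the guarantee by $\gamma$ and letting $\gamma\to0$ gives
\begin{equation}\label{eq:blind}
\E[x_{\tau k}]\ge\alpha\,\E\Big[\max_ix_{ik}\Big]\qquad\text{for all }k\in[d],
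\end{equation}
where $x_{ik}$ is the $k$th coordinate of $x_i$.

\paragraph{A random feature distribution.}
We use the uniform--Pareto model of the secretary literature \citep[see][]{ferguson89} in each coordinate. Let $T_1,\dots,T_d$ be independent with $\Prob(T_k>t)=\xi/t$ for $t\ge\xi$, where $\xi>0$ is small. Let $U_{ik}$ be independent and uniform on $[0,1]$, with $U_{n+1,k}=0$. For $p\ge1$, set $Y_{ik}=T_kU_{ik}$ and $x_{ik}=Y_{ik}^p$.

Given $T$, the features are i.i.d.\ and $\E[\max_ix_{ik}\mid T]=T_k^p\,n/(n+p)$. They lie in the unit ball if all $T_k\le d^{-1/2}$, which has probability at least $1-d^{3/2}\xi$. On that event, divide \eqref{eq:blind} by $T_k^p$. Summing over $k$ and averaging over $T$ gives
\begin{equation}\label{eq:avg}
(1-d^{3/2}\xi)\,\frac{\alpha dn}{n+p}\le\E\sum_{k=1}^dU_{\tau k}^p .
\end{equation}

Let $\mathcal H_i$ be generated by $x_1,\dots,x_i$ and all internal randomness of $\tau$. Put $M_{ik}=\max\{\xi,Y_{1k},\dots,Y_{ik}\}$. By Bayes' rule, given $\mathcal H_i$ the $T_k$ are independent, with $\Prob(T_k>t\mid\mathcal H_i)=(M_{ik}/t)^{i+1}$ for $t\ge M_{ik}$. Writing $Z_{ik}=Y_{ik}/M_{ik}$, we obtain
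\[
\E[U_{ik}^p\mid\mathcal H_i]=\frac{i+1}{i+1+p}Z_{ik}^p,\qquad
\Prob(Z_{ik}\le w\mid\mathcal H_{i-1})=\frac{i}{i+1}\,w\quad(0\le w<1).
\]
The $Z_{ik}$ are also independent across $k$ given $\mathcal H_{i-1}$. Hence $N_{i+1}:=\#\{k:Z_{ik}=1\}$ has law $\Bin(d,\frac1{i+1})$ and is independent of $\mathcal H_{i-1}$. In addition, $\E[Z_{ik}^p\one\{Z_{ik}<1\}]\le1/(p+1)$.

Define $C_{n+2}=0$ and $C_j=\E\max\{jN_j,C_{j+1}\}$ for $2\le j\le n+1$. Then $C_2$ is the optimal stopping value of the sequence $(jN_j)$, and
\[
\E\sum_{k=1}^dU_{\tau k}^p\le\frac1p\Big(C_2+\frac{dn(n+1)}{p+1}\Big).
\]
Combine this with \eqref{eq:avg}, let $\xi\to0$, multiply by $p$, and let $p\to\infty$. The result is $\alpha dn\le C_2$.

\paragraph{Bounding the stopping value.}
Define $\psi(t)=d\int_t^1(t/w)^d\dd w$ on $[a,1]$, and $\psi(t)=a$ on $(0,a]$. The two formulas agree at $a$. On $[a,1]$, the ratio $\psi(t)/t$ equals $\frac d{d-1}(1-t^{d-1})$, or $-\ln t$ if $d=1$, so it decreases from $1$ to $0$. Hence
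\[
-\psi'(t)=d\,\big(1-\psi(t)/t\big)_+
\]
on $(0,1]$, and this function is nondecreasing with values in $[0,d]$. Put $\psi_j=(n+2)\,\psi(j/(n+2))$. Then
\[
d\ \ge\ \psi_j-\psi_{j+1}\ \ge\ d\,(1-\psi_j/j)_+\ \ge\ d\,(1-\psi_{j+1}/j)_+-d^2/j .
\]
For $w\ge0$ we have $(jN_j-w)_+\le\one\{N_j\ge1\}(j-w)_++j(N_j-1)_+$. Also $\Prob(N_j\ge1)\le d/j$ and $\E(N_j-1)_+\le\E\binom{N_j}2\le d^2/j^2$. Therefore
\[
\E\max\{jN_j,\psi_{j+1}\}\le\psi_{j+1}+d\,(1-\psi_{j+1}/j)_++d^2/j\le\psi_j+2d^2/j .
\]
The map $w\mapsto\E\max\{jN_j,w\}$ is nondecreasing and $1$-Lipschitz, and $\psi_{n+2}=0$. Backward induction gives
\[
C_2\le\psi_2+\sum_{j=2}^{n+1}\frac{2d^2}j\le(n+2)a+2d^2\ln(n+1).
\]
Dividing by $dn$ proves the bound on $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:noniid}}\label{app:noniid}

Write $b_i(u)=\one\{i\in B(u)\}$, so that $R_{i+1}=R_i-b_i$ by \eqref{eq:R}. On $\{\tau\ge i\}$, let $U_i$ be the stored list at the start of stage $i$, and let $U_i'$ be that list with $x_i$ in position $i$. Let $z$ have law $\mathcal D_{x,1}\times\dots\times\mathcal D_{x,n}$. We prove by induction that, for every measurable $\phi\ge0$,
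\begin{equation}\label{eq:invariant}
\E\big[\phi(U_i)\one\{\tau\ge i\}\big]=\frac1{d+1}\,\E\big[\phi(z)R_i(z)\big].
\end{equation}
For $i=1$ this holds because $R_1\equiv d+1$.

Assume \eqref{eq:invariant} for $i$. Let $z'$ be $z$ with its $i$th entry redrawn independently. Since $x_i$ is independent of everything before stage $i$, for every measurable $\Phi\ge0$,
\begin{equation}\label{eq:pair}
\E\big[\Phi(U_i,U_i')\one\{\tau\ge i\}\big]=\frac1{d+1}\,\E\big[\Phi(z,z')R_i(z)\big].
\end{equation}
Given the pair $(u,u')$, the algorithm continues with probability $1-b_i(u')/R_i(u)$. If it continues, the mean of $\phi$ at the updated list is
\[
\bar\phi(u,u')=\frac{R_{i+1}(u)\phi(u)+R_{i+1}(u')\phi(u')}{R_{i+1}(u)+R_{i+1}(u')},
\]
which is symmetric in $u$ and $u'$. The pair $(z,z')$ is exchangeable, so \eqref{eq:pair} gives
\begin{align*}
(d+1)\,\E\big[\phi(U_{i+1})\one\{\tau\ge i+1\}\big]
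&=\E\big[\big(R_i(z)-b_i(z')\big)\bar\phi(z,z')\big]\\
&=\tfrac12\,\E\big[\big(R_i(z)-b_i(z')+R_i(z')-b_i(z)\big)\bar\phi(z,z')\big]\\
&=\tfrac12\,\E\big[\big(R_{i+1}(z)+R_{i+1}(z')\big)\bar\phi(z,z')\big]\\
&=\E\big[R_{i+1}(z)\phi(z)\big].
\end{align*}
This completes the induction.

Now fix $f\in\mathcal F_d$ and apply \eqref{eq:pair} with $\Phi(u,u')=f(u_i')\,b_i(u')/R_i(u)$:
\[
\E\big[f(x_i)\one\{\tau=i\}\big]=\frac1{d+1}\,\E\big[f(z_i')b_i(z')\big]=\frac1{d+1}\,\E\big[f(z_i)b_i(z)\big].
\]
Summing over $i$ and using Lemma~\ref{lem:spanner}(a) gives
\[
\E[f(x_\tau)]=\frac1{d+1}\,\E\sum_{i\in B(z)}f(z_i)\ge\frac1{d+1}\,\E\Big[\max_{i\in[n]}f(x_i)\Big],
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:noniidhard}}\label{app:noniidhard}

Fix $\gamma\in(0,1)$. Let $x_i=e_i$ for $i\le d$. Let $x_{d+1}=e_d/\gamma$ with probability $\gamma$, and $x_{d+1}=0$ otherwise. All later features are zero. For $k\in[d]$, put $\theta^{(k)}=\sum_{j\le k}\gamma^{-j}e_j$.

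Suppose a policy is $\alpha$-competitive for all $d$ parameters. Let $\pi_k$ be the probability that it stops at stage $k$ under $\theta^{(d)}$. The first $k$ observations have the same law under $\theta^{(k)}$ and $\theta^{(d)}$, so this probability is also $\pi_k$ under $\theta^{(k)}$.

For $k<d$, the prophet earns $\gamma^{-k}$ under $\theta^{(k)}$, and the policy earns at most $\gamma^{-k}(\pi_k+\gamma)$. Under $\theta^{(d)}$, the prophet earns $(2-\gamma)\gamma^{-d}$. A policy that reaches stage $d$ then earns at most $\gamma^{-d}$ in expectation, whether it stops or continues. Hence
\[
\alpha\le\pi_k+\gamma\quad(k<d),\qquad(2-\gamma)\,\alpha\le\gamma+1-\sum_{k<d}\pi_k .
\]
Adding these inequalities gives $\alpha\le(1+d\gamma)/(d+1-\gamma)$. For small $\gamma$ this is at most $\frac1{d+1}+\frac\epsilon2$.

To normalize, multiply all features by $\gamma$ and all parameters by $\gamma^d/\sqrt d$. The argument is unchanged, since it applies to any noise law. Now $\OPT$ is at least a positive constant that does not depend on $n$.

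For the eigenvalue condition, replace each $x_i$ independently with probability $\zeta$ by $\zeta e_{J_i}$, where $J_i$ is uniform on $[d]$. Then $\E[x_ix_i^\top]\succeq(\zeta^3/d)I_d$. The first $d+1$ stages change with probability at most $(d+1)\zeta$, and all later rewards are at most $\zeta$. Thus $\OPT$ changes by at most $(d+2)\zeta$. Likewise, a policy for the perturbed instance, run on the first $d+1$ stages of the original one, loses at most $(d+2)\zeta$. Choosing $\zeta$ small in terms of $d$ and $\epsilon$ completes the proof. \qed

\end{document}
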